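# Hogwild Graph Neural Networks Descend an Energy: A Converse Theorem for Smooth, Damped Inference at Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) whose embeddings minimize a node-separable energy can be run without synchronization. We prove a converse. Consider any message-passing update with bounded embeddings and a Lipschitz derivative, run with a small step size on graphs of bounded degree. It converges linearly under partial asynchrony, with constants independent of the graph, if and only if it descends a node-separable energy of the current embeddings at all admissible update rates. One finite-depth GNN computes this energy on all graphs, and the best bound on the energy equals the worst-case work of asynchronous inference. If the work bound is also independent of the staleness bound, then an arbitrarily small relative change of the update, preserving every fixed point, makes each individual node update a projected gradient step on a single energy. The energies need not be convex, and the depth we obtain is very large.

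## 1 Introduction

Robot swarms and sensor networks have no common clock. An agent that computes its state representation with a GNN must update when it can, from whatever messages have arrived. The same learned weights are also expected to work however many agents are present.

Solodova et al. (2025) showed that ordinary multi-layer GNNs break down under such "hogwild" inference. They identified two families that tolerate it: contractive fixed-point GNNs, and GNNs that minimize a strongly convex, node-separable energy. Finding the existing models restrictive, they introduced the more flexible *energy GNN*. Their conditions are sufficient ones, which leaves a basic question open. Is an energy just a convenient design, or must every GNN that tolerates asynchrony have one?

On a single graph, classical converse theorems supply a Lyapunov function. That function depends on the whole state and changes with the graph, so no agent can evaluate it. There is also an obstacle to making it local. It is defined through the worst future schedule, and choosing that schedule is a global combinatorial problem. Letting each node assume its own worst schedule can lose a factor as large as its receptive field, which grows exponentially with the time horizon.

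In this work we show that a local energy nevertheless exists. We assume bounded degree, bounded embeddings, an update with Lipschitz derivative, and small steps. We assume no symmetry, convexity, contraction or decay of influence.

- Linear convergence under partial asynchrony, with graph-independent constants, is equivalent to descent of an energy computed by one finite-depth GNN. The optimal constants on the two sides coincide (Theorem 4.1).
- The work is bounded uniformly in the staleness bound exactly when descent holds node by node, up to an arbitrarily small relative error (Theorem 4.2). Every such network has an arbitrarily close variant, with the same fixed points, in which every update is a projected gradient step (Theorem 5.1).
- An approximate equivalence holds with no assumption on the rate, provided the mean residual decays uniformly over graphs (Theorem 4.3).

The proofs exploit weight sharing. A GNN that works on all graphs works on all covers of a given graph. Over covers, the search for the worst schedule becomes a linear program. Finitely many rounds of message passing then approximate both its value and the gradient of a near-optimal payoff.

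## 2 Preliminaries

### 2.1 Partially Asynchronous Algorithms

Each of $n$ nodes holds an embedding $h_i$ in a compact convex set $K\subset\mathbb R^k$ with nonempty interior. Write $H=(h_1,\dots,h_n)$. Given update maps $f_i:K^n\to K$, define the *update direction* and the *residual*

$$g_i(H)=f_i(H)-h_i,\qquad R(H)=\sum_i|g_i(H)|^2 .$$

The zeros of $R$ are the fixed points of $f$. We write $|\cdot|$ for the Euclidean norm at one node or edge, and $\|\cdot\|$ for the Euclidean norm over the whole graph.

We use the partial asynchronism of Bertsekas and Tsitsiklis (1989). Node $i$ updates at the times in a set $\mathcal T^i\subseteq\{0,1,\dots\}$, using the view $H^i(t)=(h_j(\tau^i_j(t)))_j$:

$$h_i(t+1)=\begin{cases}h_i(t)+\alpha\, g_i(H^i(t)),&t\in\mathcal T^i,\\ h_i(t),&\text{otherwise.}\end{cases}\tag{1}$$

Here $\alpha\in(0,1]$ is the step size and $H(0)\in K^n$ is arbitrary. We call (1) a *$B$-execution* if

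1. every $B$ consecutive times meet every $\mathcal T^i$;
2. $\max(0,t-B+1)\le\tau^i_j(t)\le t$;
3. $\tau^i_i(t)=t$.

Executions stay in $K^n$. We abbreviate $R(H(t))$ to $R(t)$. The *work* done during a set of times $I$ is

$$\operatorname{work}(I)=\alpha\sum_{t\in I}\ \sum_{i:\,t\in\mathcal T^i}|g_i(H(t))|^2 .$$

In any $B$ consecutive times, node $i$ updates at some *rate* $d_i\in[1/B,1]$. We write $d\odot g=(d_ig_i)_i$ and $P(H,d)=\sum_id_i|g_i(H)|^2$.

### 2.2 Graph Neural Networks

Graphs are finite and simple, with degree at most a fixed $\Delta$. Nodes and oriented edges may carry features from fixed sets. The *unfolding* $U_i^r$ is the rooted tree of non-backtracking walks of length at most $r$ from $i$. It inherits the features, and each walk carries the embedding of its endpoint.

A rule $\varphi_i(G,H)$ is *local of depth $r$* if it depends only on the isomorphism type of this decorated tree. These are the functions computed by $r$ rounds of anonymous message passing with unrestricted layers (cf. Angluin, 1980). A local rule is *regular* if it is $C^1$ in $H$, and if $\varphi_i$, $\nabla\varphi_i$ and the Lipschitz constant of $\nabla\varphi_i$ are bounded uniformly in $G$ and $i$.

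An *$M$-lift*, or cover, of $G$ replaces each node by $M$ copies and each edge by a perfect matching between the copies of its endpoints. Features and embeddings are copied. Lifting preserves unfoldings, so it multiplies $R$ by $M$.

**Assumption 2.1.** The update $f$ is a regular local rule of depth $r\ge1$ with values in $K$. The class $\mathcal G$ of input graphs is closed under lifts.

This assumption holds throughout. The main case is that $\mathcal G$ contains all graphs of degree at most $\Delta$. Bipartite graphs, regular graphs and disjoint unions of chains are other examples.

## 3 Stable vs. Energy-descending GNNs

### 3.1 Stable GNNs

We call $f$ *$B$-stable* if there are $\alpha_0,c,C>0$ such that every $B$-execution with $\alpha\le\alpha_0$, on every graph in $\mathcal G$, satisfies

$$R(t)\le Ce^{-c\alpha t}R(0).\tag{2}$$

For small $\alpha$ the steps are then summable (Lemma A.1), so the embeddings converge to a fixed point.

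The *gain* $\Gamma_B\in[0,\infty]$ is the infimum of the numbers $A$ with the following property. For some $\alpha_0>0$, every $B$-execution on $\mathcal G$ with $\alpha\le\alpha_0$ does total work at most $A\,R(0)$. Finite gain says that a warm start costs work proportional to its residual, whatever the size of the graph.

The following examples, with $\mathcal G$ the class of all graphs, are verified in Appendix E.

**Energy GNNs.** Let $\mathcal E=U+\frac\beta2\|H\|^2$ with $\beta>0$, where $U$ is a convex sum of local terms with bounded derivatives of orders one to three. Then $g=-\nabla\mathcal E/\beta$ has $\Gamma_B\le1/2$ for all $B$.

**Fixed-point GNNs.** Suppose $|f_i(H)-f_i(H')|\le\sum_jQ_{ij}|h_j-h'_j|$ on each graph, for a nonnegative matrix $Q$ of spectral norm at most $q<1$. Then $\Gamma_B\le(1-q)^{-2}$ for all $B$. This covers IGNN (Gu et al., 2020) with $\tanh$ activation, symmetrically normalized adjacency, and a possibly nonsymmetric weight matrix of spectral norm $q$.

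**An unstable contraction.** There is an $f$ that is a Euclidean contraction on every graph but has $\Gamma_B=\infty$ for all large $B$.

### 3.2 Energy-descending GNNs

A *GNN energy* for $f$ is a sum $E(G,H)=\sum_iE_i(G,H)$ of a regular local rule such that, for some constant $C$,

$$0\le E\le CR,\qquad\|\nabla E\|\le C\sqrt R .\tag{3}$$

Its depth does not depend on the graph, and it sees only the current embeddings. Its *defect* at rates $d$ is

$$\mathcal D(H,d)=\sum_i d_i\Big(|g_i|^2+\langle\nabla_{h_i}E,\,g_i\rangle\Big).$$

Nonpositive defect means that motion along $d\odot g$ lowers $E$ at least as fast as work is done. The residual is itself a GNN energy, but it need not decrease during inference.

## 4 Asynchronous GNN Inference Requires an Energy

**Theorem 4.1.** *Under Assumption 2.1, the following are equivalent for each $B\ge1$.*

*(a) $f$ is $B$-stable.*

*(b) $\Gamma_B<\infty$.*

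*(c) Some GNN energy $E$ has $\mathcal D(H,d)\le0$ for all $G\in\mathcal G$, all $H\in K^n$ and all $d\in[1/B,1]^n$.*

*Moreover, $\Gamma_B$ is the infimum of the numbers $A$ such that an energy as in (c) satisfies $E\le AR$ on $\mathcal G$.*

Thus every $B$-stable GNN can be proved stable by the descent argument used for optimization-based GNNs, with arbitrarily small loss in the work bound.

In (c), one node may move uphill if others compensate. This freedom disappears as the rates become arbitrarily uneven.

**Theorem 4.2.** *Under Assumption 2.1, let $0\le A<\infty$. Then $\sup_B\Gamma_B\le A$ if and only if for every $\varepsilon>0$ there is a GNN energy such that, for all $G\in\mathcal G$ and all $H$, we have $E\le(A+\varepsilon)R$ and*

$$\sum_i\Big(|g_i|^2+\langle\nabla_{h_i}E,\,g_i\rangle\Big)_+\ \le\ \varepsilon R .\tag{4}$$

In particular, in every state, the nodes with $\langle\nabla_{h_i}E,g_i\rangle>-|g_i|^2/2$ carry at most a $2\varepsilon$ fraction of the residual.

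Networks that propagate information over long distances need not converge at a graph-independent linear rate. The next result requires only that the mean residual becomes small.

**Theorem 4.3.** *Under Assumption 2.1, the following are equivalent for each $B\ge1$.*

*(a) For every $\varepsilon>0$ there are $T\ge1$ and $\alpha_0>0$ such that every $B$-execution on $\mathcal G$ with $\alpha\le\alpha_0$ satisfies $\frac\alpha T\sum_{t<T/\alpha}R(t)\le\varepsilon n$.*

*(b) For every $\varepsilon>0$, some GNN energy has $\mathcal D(H,d)\le\varepsilon n$ for all $G\in\mathcal G$, all $H$ and all $d\in[1/B,1]^n$.*

The proofs are in Appendices A–D. We start from the largest time-weighted work that a schedule can extract from $H$ over a long horizon, on any lift of $G$. This quantity decreases along trajectories, up to a small error, but it is neither local nor differentiable. The central step, Lemma B.2, replaces it by a GNN energy while controlling both values and gradients. The errors are proportional to $R$ and $\sqrt R$, with no term growing with $n$. They can therefore be absorbed, which makes Theorem 4.1 exact.

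## 5 Gated Energy GNNs

Theorem 4.2 yields an architectural normal form. Given $f$ and a GNN energy $E$, define

$$\hat g_i=\text{the point of the segment }[0,g_i]\text{ closest to }-\nabla_{h_i}E .\tag{5}$$

One network proposes a direction, and the node takes a gradient step on the energy projected onto that proposal. We call this a *gated energy GNN*.

The rule (5) is again message passing. If $E_j$ has depth $\ell$, then $\nabla_{h_i}E$ is a sum of partial derivatives indexed by non-backtracking walks of length at most $\ell$ ending at $i$. Reversing these walks shows that it is local of depth $2\ell$.

**Theorem 5.1.** *Under Assumption 2.1, suppose $\sup_B\Gamma_B<\infty$, and let $0<\varepsilon\le1/4$. There is one GNN energy for which (5) has the following properties on $\mathcal G$.*

*(a) Every node descends in every state: $\langle\nabla_{h_i}E,\hat g_i\rangle\le-|\hat g_i|^2$.*

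*(b) $\|\hat g-g\|^2\le\varepsilon\|g\|^2$. In particular, the two networks have exactly the same fixed points.*

*(c) For every $B$, all $B$-executions of $\hat g$ with sufficiently small step size satisfy (2), with constants independent of the graph.*

Wherever $f$ has a unique fixed point, the gated network therefore converges to the same embeddings and makes the same predictions.

## 6 Related work

The sufficient conditions of Solodova et al. (2025) build on Bertsekas (1983), whose contraction result concerns maximum norms, and on Bertsekas and Tsitsiklis (1989). Our Appendix A is a version of the latter's descent argument. For a fixed system, necessary conditions for asynchronous convergence are known for linear iterations (Chazan and Miranker, 1969) and finite state spaces (Üresin and Dubois, 1990). Dudzik et al. (2023) give algebraic conditions under which individual GNN layers are invariant to asynchrony.

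Converse Lyapunov theorems (Lin et al., 1996) and Willems' (1972) available storage produce energies for a single system, and our value function is modelled on the latter. Theorem 4.3 resembles the duality for time averages of Tobasco et al. (2018). Bárta et al. (2012) interpret systems with strict Lyapunov functions as gradient systems. Manek and Kolter (2019) project learned dynamics to enforce descent, in the spirit of (5). These results do not give an energy that is local and shared across graphs.

Grüne (2021) and Zhang et al. (2023) construct compositional neural certificates under structural conditions on the interconnection. Closest to our question, Sperl et al. (2023) approximate value functions by sums of neighborhood terms. They assume that sensitivities decay with distance, and their error bound grows with the number of nodes. We assume no such decay and obtain an exact descent inequality.

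Appendix C uses three known ideas. Locally consistent distributions are realized on graph covers (Vontobel and Koetter, 2005; Ruozzi and Tatikonda, 2013). The associated linear programs can be approximated locally (Kuhn et al., 2006; Yoshida, 2011). Maxima can be smoothed by entropy (Nesterov, 2005). What we add is an anonymous approximation that is differentiable in $H$, tracks the gradient of a near-optimal schedule, and has errors relative to the residual.

## 7 Conclusion

For smooth, damped message passing at bounded degree, graph-independent linear convergence under partial asynchrony is equivalent to descent of a GNN energy. Among these networks, those with gain bounded uniformly in the staleness can all be replaced by gated energy GNNs with the same fixed points.

The result has limitations. The depth and width of our energy are finite but far too large for practice. Its layers are explicit operations built from $f$, and we do not claim that it is convex. Assumption 2.1 excludes exact ReLU activations, and we do not treat undamped inference or networks whose guarantees deteriorate with graph size. We do not know whether $\varepsilon=0$ is attainable in (4) without gating.

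## Appendix A. Averaging Under Partial Asynchrony

Constants never depend on the graph or on $H$, and may change from line to line. Put $\delta=\alpha B$.

Let the functions $\varphi_i$ be uniformly Lipschitz, each depending only on embeddings within a bounded distance of $i$. Suppose all entries of the views $H^i$ come from times in $[t_0,t_1]$, and let $t\in[t_0,t_1]$. Each entry differs from $h_j(t)$ by at most the length of node $j$'s path over this interval. Bounded degree and Minkowski's inequality give

$$\Big(\sum_i|\varphi_i(H^i)-\varphi_i(H(t))|^2\Big)^{1/2}\le C_\varphi\sum_{s=t_0}^{t_1-1}\|H(s+1)-H(s)\| .\tag{6}$$

**Lemma A.1.** *There are $\delta_0,C>0$, independent of $B$, such that for $\delta\le\delta_0$ every $B$-execution satisfies, whenever $|s-t|\le B$,*

$$\|H(s+1)-H(s)\|\le C\alpha\sqrt{R(t)},\qquad |R(s)-R(t)|\le C\delta R(t).\tag{7}$$

*This remains true if each node's steps are multiplied by arbitrary factors in $[0,1]$. Without such factors, the rates $d_i=|\mathcal T^i\cap[t,t+B)|/B$ satisfy*

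$$\begin{aligned}\|H(t+B)-H(t)-\delta\,d\odot g(H(t))\|&\le C\delta^2\sqrt{R(t)},\\ |\operatorname{work}[t,t+B)-\delta P(H(t),d)|&\le C\delta^2R(t).\end{aligned}\tag{8}$$

*Proof.* We show by induction that $\|H(t+1)-H(t)\|\le2\alpha\sqrt{R(t)}$. Suppose this holds at all $s<t$, and let $L$ be a Lipschitz constant of $g$. Then

$$\big|\sqrt{R(s+1)}-\sqrt{R(s)}\big|\le2L\alpha\sqrt{R(s)}\qquad(s<t).$$

For small $\delta$ this gives $\sqrt{R(s)}\le2\sqrt{R(t)}$ when $t-B\le s\le t$. By (6), the vector of stale directions at time $t$ is within $4C_g\delta\sqrt{R(t)}\le\sqrt{R(t)}$ of the corresponding entries of $g(H(t))$. This completes the induction, and iterating the last display gives (7).

By (6) and (7), at each time in $[t,t+B)$ both the stale and the current directions are within $C\delta\sqrt{R(t)}$ of $g(H(t))$. Summing over these $B$ times gives (8). ∎

Call a function $E(G,H)$ *admissible* if it satisfies (3) and its gradient is Lipschitz uniformly over graphs. By bounded degree, every GNN energy is admissible. Write $E(t)=E(H(t))$. Taylor expansion and (8) give

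$$E(t+B)+\operatorname{work}[t,t+B)\le E(t)+\delta\,\mathcal D(H(t),d)+C_E\delta^2R(t).\tag{9}$$

Since $P\ge R/B$, for $\delta$ small in terms of $B$ we also have

$$\operatorname{work}[t,t+B)\ge\frac{\delta R(t)}{2B}=\frac{\alpha R(t)}2 .\tag{10}$$

**Lemma A.2.** *Let $E$ be admissible, with $E\le AR$ on $\mathcal G$.*

*(i) A trajectory satisfying (7) with $C\delta<1$, and $E(t+B)\le E(t)-\alpha R(t)/4$ for all $t$, satisfies (2).*

*(ii) If $\mathcal D\le0$ on $\mathcal G$ for all $d\in[1/B,1]^n$, then $f$ is $B$-stable and $\Gamma_B\le A$.*

*Proof.* (i) We may assume $A\ge1$. Then $E(t+B)\le(1-\frac\alpha{4A})E(t)$. Also, by (7) and $E\ge0$,

$$E(t)\ge\frac\alpha4\sum_{j\ge0}R(t+jB)\ge\frac\alpha4\sum_{j\ge0}(1-C\delta)^jR(t)=\frac{R(t)}{4CB}.$$

This proves (2) at multiples of $B$, and (7) covers the remaining times.

(ii) By (9) and (10),

$$E(t+B)+(1-2BC_E\delta)\operatorname{work}[t,t+B)\le E(t).$$

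Summing bounds the total work by $AR(0)/(1-2BC_E\delta)$, so $\Gamma_B\le A$. When $2BC_E\delta\le1/2$, (10) gives the hypothesis of (i). ∎

## Appendix B. Worst-case Work on Lifts

Fix $B$, a horizon $T\ge1$ and an integer $N\ge T$, and put $\delta=T/N$. Constants denoted $\Lambda$ depend on $f$ and $T$, but **not on $B$ or $N$**.

An *Euler trajectory* is a sequence $H^{s+1}=H^s+\delta\,d^s\odot g(H^s)$ with all rates in $\{1/B,1\}$. It stays in the state space. Let $W(H)$ be the supremum of

$$\frac\delta M\sum_{s=0}^{N}P(H^s,d^s)$$

over all $M$, all $M$-lifts of $G$, and all Euler trajectories on the lift that start from the lift of $H$.

A *plan* for one node is an element of $\Pi=\{1/B,1\}^N$. A *strategy* $\sigma$ consists of an $M$-lift and a plan for each of its nodes. Its payoff, and the value of $H$, are

$$J_\sigma(H)=\frac\delta M\sum_{s=0}^{N-1}\Big(1-\frac sN\Big)P(H^s,d^s),\qquad V(H)=\sup_\sigma J_\sigma(H).\tag{11}$$

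Clearly $0\le V\le W$.

**Lemma B.1.** *(i) We have $W\le\Lambda R$ and $\|\nabla J_\sigma\|\le\Lambda\sqrt R$. For $H,H+u\in K^n$,*

$$J_\sigma(H+u)\ge J_\sigma(H)+\langle\nabla J_\sigma(H),u\rangle-\Lambda\|u\|^2 .\tag{12}$$

*(ii) Suppose $\delta\le\delta_0$. Suppose also that, on each $M$-lift, every $B$-execution from the lift of $H$ with $\alpha=\delta/B$ has $\operatorname{work}[0,T/\alpha)\le MX$. Then $W(H)\le X+\Lambda\delta R(H)$.*

*Proof.* Lifting multiplies $R$ and $\|u\|^2$ by $M$. It therefore suffices to prove the estimates for a trajectory on an arbitrary graph, with $M=1$.

(i) Write $\|u\|_1=\sum_i|u_i|$. By regularity and bounded degree, some $L$ bounds every $|g_i|$ and the operator norm of $Dg$ in both $\|\cdot\|$ and $\|\cdot\|_1$, and satisfies

$$\|g(H+u)-g(H)-Dg(H)u\|_1\le L\|u\|^2 .$$

Each step multiplies $\|g\|$ by at most $1+\delta L$, so $W\le\Lambda R$.

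Let $u^s$ be the difference of the trajectories from $H+u$ and $H$, and let $v^s$ be its linearization. Then $\|u^s\|,\|v^s\|\le\Lambda\|u\|$, which gives the gradient bound. Moreover,

$$\|u^{s+1}-v^{s+1}\|_1\le(1+\delta L)\|u^s-v^s\|_1+\delta L\|u^s\|^2,$$

so $\|u^s-v^s\|_1\le\Lambda\|u\|^2$. By convexity of the squared norm and $|g_i|\le L$,

$$\begin{aligned}P(H^s+u^s,d^s)-P(H^s,d^s)&\ge2\langle d^s\odot g(H^s),\,g(H^s+u^s)-g(H^s)\rangle\\&\ge2\langle d^s\odot g(H^s),\,Dg(H^s)v^s\rangle-\Lambda\|u\|^2 .\end{aligned}$$

Summing with the coefficients in (11) gives (12).

(ii) Given an Euler trajectory, update node $i$ throughout the window $[sB,(s+1)B)$ if $d_i^s=1$, and only at its first time otherwise. With fresh views this is a $B$-execution. By (7), (8) and the discrete Grönwall inequality, $\|H(sB)-H^s\|\le\Lambda\delta\sqrt R$ for $s\le N$. Its work in the first $N$ windows is therefore within $\Lambda\delta R$ of $\delta\sum_{s<N}P(H^s,d^s)$. The term $s=N$ is at most $\Lambda\delta R$. ∎

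The next lemma is proved in Appendix C.

**Lemma B.2 (Localization).** *For every $\xi>0$ there is a sum $E$ of a regular local rule such that, for every $(G,H)$, some strategy $\sigma$ satisfies at $H$*

$$V-\xi R\le J_\sigma\le V\le E\le V+\xi R,\qquad\|\nabla E-\nabla J_\sigma\|\le\xi\sqrt R .$$

**Proposition B.3.** *There is a GNN energy with $E\le W+\delta R$, $\|\nabla E\|\le\Lambda\sqrt R$, and*

$$\mathcal D(H,d)\le\frac{W(H)}T+\Lambda\delta R(H)\qquad\text{for all }G,\ H,\ d\in[1/B,1]^n .$$

*Proof.* Apply Lemma B.2 with $\xi=\delta^2$. The bounds on $E$ and $\nabla E$, and hence (3), follow from Lemma B.1(i).

The defect is linear in $d$, so we may assume $d\in\{1/B,1\}^n$. Let $\sigma$ be the strategy provided at $H$, and put $H'=H+\delta\,d\odot g(H)$. On the lift used by $\sigma$, play the lift of $d$ for one step, followed by the first $N-1$ steps of $\sigma$. Postponing $\sigma$ lowers each coefficient $1-s/N$ in (11) by $1/N$, the last one to zero. Hence

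$$V(H)\ge\delta P(H,d)+J_\sigma(H')-\frac{W(H)}N .$$

By (12) and the choice of $\sigma$,

$$J_\sigma(H')\ge V(H)-\delta^2R+\delta\langle\nabla J_\sigma(H),d\odot g\rangle-\Lambda\delta^2R .$$

Combine the two inequalities and divide by $\delta$. Replacing $\nabla J_\sigma$ by $\nabla E$ costs at most $\delta^2R$. ∎

## Appendix C. Proof of the Localization Lemma

Here constants $C$ may depend on $f$, $T$, $N$ and $B$. We introduce two further parameters, $\eta\in(0,1]$ and an integer $S$. Outside the regularity argument in Step 3, $C$ is independent of both, and $C_\eta$ is independent of $S$.

A *weight* is a function $\kappa(H)=\sum_jc_j|g_j(H)|^2$ with boundedly many terms and bounded coefficients $c_j\ge0$. A function $\varphi$ of boundedly many embeddings has *order $\kappa$* if it has a uniformly Lipschitz gradient and

$$|\varphi|\le C\kappa,\qquad\|\nabla\varphi\|\le C\sqrt\kappa .$$

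Every weight $\kappa$ has order $\kappa$.

**Lemma C.1.** *Let $\kappa\le\lambda$ be weights, let $z$ be a vector of functions of order $\lambda$, and let $\Psi$ be smooth. Then $\kappa\,\Psi(z/\lambda)$, defined as $0$ where $\kappa=0$, has order $\kappa$.*

*Proof.* Where $\lambda>0$, the quotient $z/\lambda$ is bounded. Its derivative is $O(\lambda^{-1/2})$ and has local Lipschitz constant $O(\lambda^{-1})$. The same holds for $\Psi(z/\lambda)$. Where $\kappa>0$, the product is thus $O(\kappa)$. Its gradient is $O(\sqrt\kappa)$, with local Lipschitz constant $O(1+\sqrt{\kappa/\lambda}+\kappa/\lambda)=O(1)$.

Near one of its zeros, $\kappa$ is at most quadratic in the distance to that zero. So the product is differentiable there, with gradient zero. The gradient is therefore continuous, vanishes on $\{\kappa=0\}$, and has bounded local Lipschitz constant elsewhere. Restricting to segments shows that it is Lipschitz on $K^n$. ∎

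**Step 1: Local payoffs.** Put $\rho=rN$ and $U_i=U_i^\rho$. A *labeling* is a map $\omega$ from the vertices of $U_i$ to $\Pi$. Regard $U_i$ as a graph, run the Euler trajectory with plans $\omega$, and let $w_i(\omega)$ be the root's contribution to (11) with $M=1$. It is a function of $H$.

Under a strategy $\sigma$, each copy $v$ of $i$ sees a labeling $\omega_v$. This assigns to a walk the plan at the end of its lift from $v$. Information travels at most $r$ hops per step, so $v$ contributes $w_i(\omega_v)/M$. If $\mu_i$ is the empirical distribution of $\omega_v$ over the copies of $i$, then

$$J_\sigma=\sum_i\langle\mu_i,w_i\rangle\quad\text{as functions of }H.\tag{13}$$

Let $m_i=C_0\sum_{p\in U_i}|g_{\operatorname{end}(p)}(H)|^2$. By induction on $s$ and Lipschitz continuity, the direction $g_p(H^s)$ on the tree is $O(\sqrt{m_i/C_0})$ at every vertex $p$ of depth at most $\rho-r(s+1)$. Hence, for a large constant $C_0$, each $w_i(\omega)$ has order $m_i$, and $0\le w_i\le m_i$.

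Define edge and node weights by

$$\kappa_e=\sum_im_i\cdot\#\{\text{edges of }U_i\text{ lying over }e\},\qquad\lambda_i=m_i+\sum_{e\ni i}\kappa_e .$$

By bounded degree, $\sum_i\lambda_i\le CR$.

For an edge $e=ij$, let $O_e$ be the part of the universal covering tree within distance $\rho$ of both ends of a copy of $e$. It is naturally contained in both $U_i$ and $U_j$. Write $\omega|_e$ for the restriction of a labeling to $O_e$. Give the two endpoints of $e$ opposite signs $o_{ie}=-o_{je}\in\{\pm1\}$.

**Step 2: The energy.** Let $y_e$ be a vector indexed by the labelings of $O_e$. Fix a smooth even function $\chi_0$ that vanishes on $[-1,1]$, with $0\le\chi_0''\le1$ and $\chi_0'(3)\ge1$. Let $\chi(y_e)$ be the sum of $\chi_0(x)+\eta x^2/2$ over the coordinates $x$ of $y_e$. Define

$$z_i(\omega)=w_i(\omega)+\sum_{e\ni i}o_{ie}\,\kappa_e\,y_e(\omega|_e),$$

$$F(H,y)=\sum_i\eta\lambda_i\log\sum_\omega\exp\frac{z_i(\omega)}{\eta\lambda_i}\ +\ \sum_e\kappa_e\chi(y_e).\tag{14}$$

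Let $\nu_i$ be the probability distribution proportional to $\exp(z_i/(\eta\lambda_i))$. If $\lambda_i=0$, then $z_i=0$, and we take the node term to be $0$ and $\nu_i$ to be uniform. With $\nu_i|_e$ denoting the marginal on $O_e$, put

$$a_e=\sum_{i\in e}o_{ie}\,\nu_i|_e,\qquad b_e=a_e+\nabla\chi(y_e).$$

Thus $a_e$ measures the disagreement between the two endpoints, and $\nabla_{y_e}F=\kappa_eb_e$. Starting from $y^0=0$, perform $S$ rounds of

$$y_e^{s+1}=y_e^s-\tfrac\eta4\,b_e(H,y^s),\tag{15}$$

and set $E(H)=F(H,y^S(H))$.

All coordinates of $y^s$ stay in $[-3,3]$. Indeed, the map $x\mapsto x-\frac\eta4(\chi_0'(x)+\eta x)$ is nondecreasing, the coordinates of $a_e$ lie in $[-1,1]$, and $\chi_0'(3)\ge1$.

On the edges with $\kappa_e>0$, use the inner product $\langle y,y'\rangle_\kappa=\sum_e\kappa_e\langle y_e,y'_e\rangle$. In this inner product, $b$ is the gradient of $F$. The second derivative of node $i$'s term in a direction $v$ is a variance divided by $\eta\lambda_i$. It is nonnegative and at most

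$$\frac1{\eta\lambda_i}\Big(\sum_{e\ni i}\kappa_e|v_e|\Big)^2\le\frac1\eta\sum_{e\ni i}\kappa_e|v_e|^2 .$$

So the Hessian of $F$ lies between $\eta$ and $2/\eta+1+\eta\le4/\eta$. The Jacobian of (15) in $y$ therefore has $\kappa$-norm at most $q=1-\eta^2/4$. Since $\|b(H,0)\|_\kappa\le C\sqrt R$, at $y=y^S$ we have

$$\|b\|_\kappa\le Cq^S\sqrt R .\tag{16}$$

We require $q^S\le\eta$.

**Step 3: Locality and regularity.** Assign half of each edge term of (14) to each endpoint. The initial data are determined by unfoldings of bounded depth. For $\kappa_e$ this follows by reversing the walks that end in $e$. Each round of (15) uses only adjacent data and commutes with isomorphisms of unfoldings. Since $\chi$ is even, swapping the signs on an edge negates $y_e$ and changes no term of (14). Thus $E$ is the sum of a local rule whose depth depends only on $r$, $N$ and $S$.

By induction on $s$, $\kappa_ey_e^s$ has order $\kappa_e$. Indeed, the induction hypothesis implies that $z_i$ has order $\lambda_i$. Lemma C.1 with $\kappa_e\le\lambda_i$ then applies to $\kappa_e\nu_i|_e$. With both weights equal to $\kappa_e$, it applies to $\kappa_e\nabla\chi(y^s_e)$. One more application to the terms of (14) shows that the rule is regular.

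From now on all quantities are evaluated at $y=y^S(H)$.

**Step 4: $V\le E$.** Under any strategy, two nodes joined by a copy of $e$ see the same labels on $O_e$. The $y$-terms therefore cancel, and $J_\sigma=\sum_i\langle\mu_i,z_i\rangle$. Each node term of (14) is at least $\max_\omega z_i(\omega)$, and $\chi\ge0$. Hence $J_\sigma\le E$.

**Step 5: Building a lift.** If $R=0$, all weights vanish, as do $E$, $V$, $J_\sigma$, $\nabla E$ and $\nabla J_\sigma$, and the lemma holds. Assume $R>0$ and put $Z=\sum_e\kappa_e|a_e|_1$, where $|\cdot|_1$ is the coordinate $\ell^1$ norm.

Approximate each $\nu_i$ by a rational distribution $\tilde\nu_i$, with common denominator $M$ and disagreements $\tilde a_e$. Assign labelings to $M$ copies of $i$ with frequencies $\tilde\nu_i$. Across each edge $e$, match as many copies as possible whose assigned labelings agree on $O_e$. A fraction $|\tilde a_e|_1/2$ remains. Match these arbitrarily and call the resulting edges *bad*. Each copy plays the plan at the root of its assigned labeling. This defines a strategy $\sigma$.

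Suppose no non-backtracking walk of length at most $\rho$ from $v$ uses a bad edge. Then $\omega_v$ is the labeling assigned to $v$. To see this, follow such a walk in the covering tree. Its endpoint lies in the overlap $O_e$ of every edge along the way. So consecutive nodes assign it the same plan, and the last node assigns it the plan actually played there.

Lifting a fixed walk gives a bijection between the copies of its two ends. Each edge of $U_i$ over $e$ therefore lifts to a bad edge for exactly a fraction $|\tilde a_e|_1/2$ of the copies of $i$. Let $\theta_i=\frac12|\mu_i-\nu_i|_1$. A union bound and the definition of $\kappa_e$ show that, for a sufficiently close rational approximation,

$$\sum_im_i\theta_i\le\tfrac12Z+\eta R .\tag{17}$$

**Step 6: Values.** Put $c_e=\langle y_e,a_e\rangle+\chi(y_e)$, and let $\operatorname{Ent}$ denote Shannon entropy. Each node term of (14) equals $\langle\nu_i,z_i\rangle+\eta\lambda_i\operatorname{Ent}(\nu_i)$, so

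$$E=\sum_i\langle\nu_i,w_i\rangle+\eta\sum_i\lambda_i\operatorname{Ent}(\nu_i)+\sum_e\kappa_ec_e .\tag{18}$$

The convex function $y'\mapsto\langle y',a_e\rangle+\chi(y')$ has gradient $b_e$ at $y_e$. Comparing with $y'=-\operatorname{sign}(a_e)$, and using that the coordinates of $y_e$ lie in $[-3,3]$, gives

$$-3|a_e|_1\le c_e\le-|a_e|_1+C(\eta+|b_e|).\tag{19}$$

By (16) and Cauchy–Schwarz, $\sum_e\kappa_e|b_e|\le C\eta R$. Since $0\le w_i\le m_i$, we also have $|\langle\nu_i-\mu_i,w_i\rangle|\le m_i\theta_i$. Now Step 4, (13) and (17)–(19) give

$$V\le E\le\sum_i\langle\nu_i,w_i\rangle-Z+C\eta R\le J_\sigma-\tfrac12Z+C\eta R\le V-\tfrac12Z+C\eta R .$$

Consequently

$$Z\le C\eta R,\qquad\sum_im_i\theta_i\le C\eta R,\qquad E-J_\sigma\le C\eta R .\tag{20}$$

**Step 7: Gradients.** Fix a unit vector $u$, and let a dot denote the derivative at $H$ in direction $u$, with $\sigma$ held fixed. By Step 3, every term whose weight vanishes at $H$ has zero derivative. This includes $\kappa_ey^s_e$ when $\kappa_e=0$. We therefore omit such nodes and edges from all sums. The order bounds of Step 1 and bounded degree give

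$$\sum_i\frac{\max_\omega\dot w_i(\omega)^2}{m_i}+\sum_i\frac{\dot\lambda_i^2}{\lambda_i}+\sum_e\frac{\dot\kappa_e^2}{\kappa_e}\le C .\tag{21}$$

A node term of (14) has partial derivatives $\nu_i$ in $z_i$ and $\eta\operatorname{Ent}(\nu_i)$ in $\lambda_i$. Differentiating (14) and subtracting the derivative of (13), we obtain

$$\dot E-\dot J_\sigma=\sum_i\langle\nu_i-\mu_i,\dot w_i\rangle+\eta\sum_i\dot\lambda_i\operatorname{Ent}(\nu_i)+\sum_e\dot\kappa_ec_e+\langle b,\dot y^S\rangle_\kappa .\tag{22}$$

By Cauchy–Schwarz and (21), the absolute values of the first three terms are at most

$$C\Big(\sum_im_i\theta_i^2\Big)^{1/2},\qquad C\eta\sqrt R,\qquad C\Big(\sum_e\kappa_ec_e^2\Big)^{1/2}.$$

We have $\theta_i\le1$ and $|a_e|_1\le2$, and (19) gives $c_e^2\le C(|a_e|_1+\eta^2+|b_e|^2)$. By (16) and (20), all three terms are at most $C\sqrt{\eta R}$.

For the last term, differentiate (15). Hold $y=y^s$ fixed, and note that $|z_i(\omega)|\le3\lambda_i$. The derivative of $\nu_i$ in $H$ then has norm at most

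$$\frac{C_\eta}{\lambda_i}\Big(\max_\omega|\dot w_i(\omega)|+|\dot\lambda_i|+\sum_{e\ni i}|\dot\kappa_e|\Big).$$

Since $m_i\le\lambda_i$ and $\kappa_e\le\lambda_i$ for $e\ni i$, (21) shows that the derivative of $b$ at fixed $y$ has $\kappa$-norm at most $C_\eta$. With the Jacobian bound of Step 2, this gives

$$\|\dot y^{s+1}\|_\kappa\le q\|\dot y^s\|_\kappa+C_\eta .$$

Thus $\|\dot y^S\|_\kappa\le C_\eta$ uniformly in $S$. By (16), the last term of (22) is at most $C_\eta q^S\sqrt R$. Therefore

$$\|\nabla E-\nabla J_\sigma\|\le\big(C\sqrt\eta+C_\eta q^S\big)\sqrt R .$$

Choose $\eta$ small and then $S$ large, both independently of $G$ and $H$. Together with Step 4 and (20), this proves Lemma B.2. ∎

## Appendix D. Proofs of the Theorems

**Proof of Theorem 4.1.** The total work is at most $\alpha\sum_tR(t)$, so (a) implies (b). By Lemma A.2(ii), (c) implies (a), and it gives $\Gamma_B\le A$ whenever $E\le AR$.

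Now let $\Gamma_B<A<\infty$ and $0<\varepsilon<1/B$. Choose $T\ge1$ with $A/T\le\varepsilon/2$. Since $\mathcal G$ is closed under lifts, Lemma B.1(ii) gives

$$W\le(A+\Lambda\delta)R\quad\text{on }\mathcal G\tag{23}$$

for all large $N$. For $N$ large enough, Proposition B.3 then provides a GNN energy with $E\le(A+\varepsilon)R$ and $\mathcal D\le\varepsilon R\le\varepsilon BP$. Equivalently,

$$\langle\nabla E,d\odot g\rangle\le-(1-\varepsilon B)P .$$

So $E/(1-\varepsilon B)$ satisfies (c). Letting $\varepsilon\to0$ and $A\downarrow\Gamma_B$ proves the formula for the gain. ∎

**Proof of Theorem 4.2.** Inequality (4) implies $\mathcal D\le\varepsilon R$ for all $d\in[0,1]^n$. Rescaling as above and applying Lemma A.2(ii) gives $\Gamma_B\le(A+\varepsilon)/(1-\varepsilon B)$ whenever $\varepsilon<1/B$. Let $\varepsilon\to0$ for each $B$.

Conversely, suppose $\sup_B\Gamma_B\le A$ and let $\varepsilon\le1$. Choose $T\ge1$ with $(A+1)/T\le\varepsilon/4$. This fixes $\Lambda$. Next choose $B\ge2\Lambda/\varepsilon$, which is possible because $\Lambda$ does not depend on $B$. Inequality (23) holds with $A+\varepsilon/2$ in place of $A$. For large $N$, Proposition B.3 therefore gives

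$$E\le(A+\varepsilon)R,\qquad\|\nabla E\|\le\Lambda\sqrt R,\qquad\mathcal D\le\varepsilon R/2 .$$

Put $x_i=|g_i|^2+\langle\nabla_{h_i}E,g_i\rangle$. Take $d_i=1$ when $x_i>0$ and $d_i=1/B$ otherwise. Then

$$\sum_i(x_i)_+=\mathcal D+\frac1B\sum_i(-x_i)_+\le\frac{\varepsilon R}2+\frac{\|\nabla E\|\sqrt R}B\le\varepsilon R .\qquad∎$$

**Proof of Theorem 4.3.** Note that $R\le Cn$. Under (a), Lemma B.1(ii) gives $W\le\varepsilon Tn+\Lambda\delta R$ for large $N$. Proposition B.3 then gives $\mathcal D\le2\varepsilon n$ for large $N$, which proves (b).

Under (b), sum (9) over the $\lceil T/\delta\rceil$ windows covering $[0,T/\alpha)$. Their total work is at most $C_En+2T(\varepsilon+C_E\delta)n$. By (7) and (10), for small $\delta$ the sum $\alpha\sum_sR(s)$ over any window is at most $4B$ times its work. Therefore

$$\frac\alpha T\sum_{t<T/\alpha}R(t)\le4B\Big(\frac{C_E}T+2\varepsilon+2C_E\delta\Big)n .$$

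Choosing $\varepsilon$ small, then $T$ large and $\delta$ small, proves (a). ∎

**Proof of Theorem 5.1.** Take $E$ from Theorem 4.2 and put $p_i=\langle\nabla_{h_i}E,g_i\rangle$. When $g_i\ne0$, we have $\hat g_i=\phi_ig_i$ with $\phi_i=\min\{1,(-p_i/|g_i|^2)_+\}$. When $g_i=0$, set $\phi_i=0$. Checking the cases $\phi_i=0$, $0<\phi_i<1$ and $\phi_i=1$ gives (a), as well as

$$|g_i-\hat g_i|^2\le(1-\phi_i)|g_i|^2\le(|g_i|^2+p_i)_+ .$$

Summing and using (4) gives (b).

For (c), put $\psi_i=\min\{0,\,-|g_i|^2+2(|g_i|^2+p_i)_+\}$. Since $-\phi_i^2\le-1+2(1-\phi_i)$, part (a), the last display and (4) give

$$\langle\nabla_{h_i}E,\hat g_i\rangle\le\psi_i\le0,\qquad\sum_i\psi_i\le-R/2 .$$

An execution of $\hat g$ satisfies (7), because its steps are steps of $g$ multiplied by factors in $[0,1]$. By (6), at each time in $[t,t+B)$ the values of $g$ and $\nabla E$ at the views are within $C_E\delta\sqrt{R(t)}$ of their values at $H(t)$. The function $\psi_i$ is Lipschitz in $(|g_i|^2,p_i)$. By (3) and Cauchy–Schwarz, its values at the views therefore differ from those at $H(t)$ by at most $C_E\delta R(t)$ in total over nodes.

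Let $n_i\ge1$ be the number of updates of node $i$ in the window. Taylor expansion gives

$$\begin{aligned}E(t+B)&\le E(t)+\alpha\sum_in_i\psi_i(H(t))+C_E\delta^2R(t)\\&\le E(t)-\Big(\frac\alpha2-C_E\alpha^2B^2\Big)R(t).\end{aligned}$$

For small $\alpha$, Lemma A.2(i) applies. ∎

## Appendix E. Verification of the Examples

**Energy GNNs.** The map $f=-\nabla U/\beta$ is regular and local, and takes values in a fixed ball $K$. It has $g=-\nabla\mathcal E/\beta$. The function $E_0=(\mathcal E-\min\mathcal E)/\beta$ has gradient $-g$, so its defect is zero. Strong convexity gives $E_0\le R/2$. Lemma A.2 does not require locality, and it gives $\Gamma_B\le1/2$.

**Fixed-point GNNs.** Along an Euler trajectory, write $g^s=g(H^s)$. Then

$$|g_i^{s+1}|\le(1-\delta d_i^s)|g_i^s|+\sum_jQ_{ij}\,\delta d_j^s|g_j^s| .$$

Let $\ell_i=\delta\sum_{s\le N}d_i^s|g_i^s|$ and $v_i=|g_i^0|+(Q\ell)_i$. Summing the inequality shows that $\ell_i\le v_i$ and $\max_{s\le N}|g_i^s|\le v_i$. Hence $\|v\|\le\sqrt R/(1-q)$, and

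$$\delta\sum_{s\le N}P(H^s,d^s)\le\sum_i\ell_iv_i\le\frac R{(1-q)^2}.$$

This holds on every lift, so (23) holds with $A=(1-q)^{-2}$. The argument following (23), with Lemma A.2(ii), gives $\Gamma_B\le A$.

**An unstable contraction.** Let $K$ be the unit disc and $\mathsf J$ the rotation by a right angle. Let $\pi:\mathbb R^2\to K$ be smooth, $1$-Lipschitz, and equal to the identity near $0$. Put

$$f_i=\pi\Big((1-\gamma)h_i+2\gamma\,\mathsf J\sum_{j\sim i}h_j\Big).$$

The coupling is skew-symmetric, so $f$ has Lipschitz constant at most $\sqrt{(1-\gamma)^2+4\gamma^2\Delta^2}$. This is below $1$ for small $\gamma>0$.

On a single edge, near $0$, the states $h_1=(x,0)$, $h_2=(0,y)$ form an invariant plane, on which $g=\gamma(-x-2y,\ 2x-y)$. Flow with rates $(1,0)$ for time $T$, then with rates $(0,1)$ for time $T$. As $T\to\infty$, the resulting linear map tends to $(x,y)\mapsto(-2y,-4y)$.

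Fix $T$ for which its spectral radius exceeds $2$. By continuity, the same holds with the rate $0$ replaced by $1/B$ for all large $B$, and for the corresponding periodic $B$-executions with small $\alpha$. Started close enough to $0$ in an expanding direction, such an execution stays in the linear region for any prescribed number of periods. By (10), the ratio of its work to $R(0)$ is unbounded. Hence $\Gamma_B=\infty$.
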